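# A square-root law for exploitative recursive forests with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval censored recursive forests predict in a terminal node either by refitting the nonparametric maximum likelihood estimator (the quasi-honest rule) or by averaging conditional survival curves from the previous iteration (the exploitative rule). We determine the accuracy of the second rule in a Lipschitz current status model with $p\ge2$ uniform covariates and a fixed inspection design. The trees may be data-driven, but their nodes must lie on a lattice, have diameter of order $h$, and overlap across trees. Subsampling and output smoothing are omitted. If the node size is at least $h^{-1}\log^7n$ and at least $1/h$ iterations are run, the worst-case $L^2$ error of a typical iterate is of order $\sqrt h$, although the approximation error of a node is of order $h$. No fixed point does better. Over node sizes of at least $\log^6n$, the best worst-case squared error, averaged over iterations from a marginal start, is $n^{-1/(p+1)}$ up to logarithms. The quasi-honest rule attains $n^{-2/(p+3)}$ up to logarithms. The lower bounds do not exclude occasional accurate iterates.

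## 1 Introduction

With interval censored data, a survival curve can be estimated by alternating two operations. Each subject's event time is distributed over its censoring interval according to the current estimate, and the resulting distributions are averaged. This is the self-consistency algorithm of Turnbull (1976), which computes the nonparametric maximum likelihood estimator (NPMLE).

Recursive forests extend this idea to regression. Zhu and Kosorok (2012) used one forest to impute right-censored times for the next, and Cui et al. (2022) analyzed the splitting bias that motivates such corrections. Cho, Jewell and Kosorok (2022) introduced interval censored recursive forests (ICRF) with two prediction rules. The quasi-honest rule computes an NPMLE from the raw intervals in each node. The exploitative rule averages the subjects' conditional curves, so it needs no optimization and is cheaper.

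Cho et al. proved uniform consistency for the quasi-honest rule, and later work cites that guarantee (Bian, Yi and He, 2026). We know of no earlier error bound for the exploitative rule. Cho et al. observed that it dilutes covariate effects. They suggested that the shared marginal initial estimate might be responsible, and that a better start might help.

We quantify this dilution for current status data and lattice forests with overlapping nodes. Every iteration averages over the covariates again, and the censored observations restore the lost detail only slowly. With nodes of diameter $h$, the two effects balance at an error of order $\sqrt h$. For sufficiently large nodes we prove a lower bound of this order for every fixed point and for most iterates of a long run, even one started at the truth. A matching upper bound holds on average over iterations. Shrinking the nodes does not close the gap. The best squared-error exponent is $1/(p+1)$, which is smaller than the quasi-honest exponent $2/(p+3)$ for every $p\ge2$.

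The closest earlier work concerns the smoothed EM algorithm (Silverman et al., 1990). Its connection with penalized and local likelihood is developed by Nychka (1990), Eggermont and LaRiccia (1995), and Fan, Stafford and Brown (2011). There the smoothing acts on the unobserved variable, whereas here it acts on an observed covariate. Minimax rates for current status data with one covariate are given by Plancade (2013). Our proofs start from the relative entropy argument for EM of Csiszár and Tusnády (1984), and use a dyadic decomposition of the kind used by Dudley (1969). We apply the entropy argument to a coarsened time axis and retain the entropy dissipated by the forest. This yields one inequality that gives both the upper bound and the $\sqrt h$ lower bound.

Section 2 describes the model and Section 3 the forests. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

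## 2 Data setup and model

We observe $n$ independent copies of $(X,U,\Delta)$. Here $X$ is a covariate, $U$ is an inspection time, and $\Delta=1(T\le U)$ for an unobserved event time $T>0$. The censoring interval is $I=(0,U]$ if $\Delta=1$ and $I=(U,\infty)$ otherwise. The target is $F_*(t|x)=\Pr(T\le t\mid X=x)$.

**Assumption 1 (Design).** The covariate is uniform on $[0,1]^p$ with $p\ge2$. The inspection time is independent of $(T,X)$. Its law $G$ has mass $1/3$ at each of $1$ and $2$, and density $1/3$ between them.

Thus inspections take place in a window, including at its opening and closing dates.

**Assumption 2 (Lipschitz model).** For all $x,x'$ and $1\le s\le t\le2$,
$$\tfrac14\le F_*(t|x)\le\tfrac34,\qquad \tfrac{t-s}6\le F_*(t|x)-F_*(s|x)\le\tfrac{t-s}2,\qquad |F_*(t|x)-F_*(t|x')|\le\|x-x'\|_1 .$$

An estimate is a conditional distribution $\mu(\cdot|x)$ on $(0,\infty)$ with distribution function $F_\mu$. Its integrated squared error is
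$$\mathrm{ISE}(\mu)=\iint\{F_\mu(u|x)-F_*(u|x)\}^2\,dG(u)\,dx .$$
Lower bounds for the ISE also hold for the squared supremum error.

## 3 Exploitative recursive forests

### 3.1 The recursion

Let $A_b(x)$ be the terminal node containing $x$ in tree $b$ of the current forest, and let $N(A)$ be the number of subjects in $A$. Write $\mu(\cdot|X_i,I_i)$ for $\mu(\cdot|X_i)$ conditioned on $I_i$. The exploitative update is
$$\mu^{(k+1)}(\cdot|x)=\frac1{n_{\rm tree}}\sum_{b=1}^{n_{\rm tree}}\frac1{N(A_b(x))}\sum_{X_i\in A_b(x)}\mu^{(k)}(\cdot|X_i,I_i).\tag{1}$$
This is the update in Algorithm 1 of Cho et al., with every tree using the whole sample. We study the curves that are fed back into the recursion, before any kernel smoothing of the output.

We call $\mu$ *self-consistent* if $\mu(I_i|X_i)>0$ for all $i$ and (1) leaves $\mu$ unchanged for some forest satisfying Assumption 3 below. That forest may depend on $\mu$.

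### 3.2 The trees

Let $1/h$ be a power of two, and divide $[0,1]^p$ into *cubes* of side $h$. We call $m=nh^p$ the node size.

**Assumption 3 (Local and overlapping nodes).** We have $m\ge\log^6n$. For a constant $\Gamma$, every forest satisfies the following.

1. Each terminal node is a union of cubes and has diameter at most $\Gamma h$ in the maximum norm.
2. Any two cubes with a common face share a terminal node in at least a fraction $1/\Gamma$ of the trees.

The forests may change between iterations and may depend arbitrarily on the data. The simplest example consists of two grids of side $2h$, offset by $h$ in every coordinate.

Another example is a lattice version of extremely randomized trees (Geurts, Ernst and Wehenkel, 2006). While a node has a side longer than $24\kappa h$, choose such a side and draw $\kappa$ cut-offs uniformly from the lattice points in its middle third. Keep one of them by any criterion, such as the generalized Wilcoxon statistic of Cho et al. Splitting a side of length $\ell$ cuts a given face with probability at most $4\kappa h/\ell$. Successive lengths shrink by a factor of $2/3$ or smaller, so these bounds sum to at most $1/2$. By Hoeffding's inequality, a large multiple of $\log(nK)$ trees per forest gives Assumption 3 for $K$ iterations with high probability.

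From now on, $c$ and $C$ are positive constants that depend only on $(p,\Gamma)$ and may change between occurrences. We assume that $n$ exceeds a constant of the same kind.

### 3.3 The quasi-honest benchmark and the initial estimate

Let $\hat F_A$ be the NPMLE computed in a fixed union of cubes $A$ of volume $|A|$. A standard isotonic regression argument, recalled in Supplement F, gives
$$\sup_{1\le t\le2}|\hat F_A(t)-\Pr(T\le t\mid X\in A)|\le C\{\log n/(n|A|)\}^{1/3}\tag{2}$$
with probability at least $1-n^{-3}$. There are at most $Cn$ possible nodes. Hence, with probability at least $1-1/n$, every quasi-honest forest satisfying Assumption 3 has
$$\mathrm{ISE}\le C\{h^2+(\log n/m)^{2/3}\}.\tag{3}$$
The best choice of $h$ makes this bound $C(\log n/n)^{2/(p+3)}$.

We consider two kinds of initial estimate $\mu^{(0)}$, both of which may depend on the data.

- A *regular start* is constant in $x$ on each cube. It gives mass at least $1/8$ to each of $(0,1]$ and $(2,\infty)$, and mass at least $(t-s)/8$ to each $(s,t]\subset(1,2]$ with $t-s\ge n^{-1/4}$.
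- A *marginal start* does not depend on $x$, and its distribution function is within $n^{-3/10}$ of that of $T$ on $[1,2]$.

Every marginal start is regular. By (2), the marginal NPMLE is a marginal start with high probability. The true distribution evaluated at the cube centers is a regular start.

## 4 Convergence rate of the exploitative forest

Each result holds on a single event, simultaneously for all forests satisfying Assumption 3, all starts of the stated kind, and all numbers of iterations.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold. With probability at least $1-1/n$, for every regular start and every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathrm{ISE}(\mu^{(k)})\le C\Big(h+\frac1K+\frac{\log^6n}m\Big).$$

The term $h$ replaces the $h^2$ in (3). To show that this is necessary, let $1/\epsilon\ge2$ be a power of two, and let $\phi(z)$ be the distance from $z$ to the nearest even integer. On $[1,2]$ put
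$$F_*(t|x)=\frac t3+\frac\epsilon6\,\phi\Big(\frac{t-1}\epsilon\Big)\cos\frac{\pi(x_1+\dots+x_p)}\epsilon .\tag{4}$$
This satisfies Assumption 2. Its density oscillates at scale $\epsilon$ in both time and the covariates.

**Theorem 2 (Dilution of the signal).** *Suppose Assumptions 1 and 3 hold, and let $F_*$ be given by (4) with*
$$\max(Ch,\ m^{-1/2}\log^3n)\le\epsilon\le c .$$
*Call an estimate accurate if its ISE is at most $c\epsilon^2$. With probability at least $1-1/n$, the following hold for every $K\ge1$.*

*(a) From a regular start, at most $C(\epsilon^2/h^2)(1+K\epsilon^2)$ of $\mu^{(1)},\dots,\mu^{(K)}$ are accurate.*

*(b) From a marginal start, at most $CK\epsilon^4/h^2$ of them are accurate, and none with $k\le c/\epsilon^2$ is accurate.*

*(c) If $\epsilon^2\le ch$, no self-consistent estimate is accurate.*

Informally, one averaging step removes a fraction $(h/\epsilon)^2$ of the oscillation in (4), while one conditioning step restores a fraction $\epsilon^2$ of what is missing. The oscillation survives only if $\epsilon\gtrsim\sqrt h$.

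Suppose that $h\to0$ and $mh\ge\log^7n$, and take $\epsilon^2\asymp\eta h$ for a small fixed $\eta$. By part (a), all but a fraction $O(\eta)$ of the first $K\ge1/h$ iterates have ISE at least $c\eta h$. Theorem 1 bounds their average ISE by $Ch$. The worst-case order is therefore exactly $h$, with no logarithmic gap.

This covers the whole range of node sizes $m\asymp n^\beta$, $1/2<\beta<1$, assumed in the consistency theorem of Cho et al. Throughout that range, the quasi-honest bound (3) for the same trees is polynomially smaller than $h$.

Smaller nodes reduce the dilution but increase the variance.

**Theorem 3 (Variance lower bound).** *Suppose Assumptions 1 and 3 hold and $F_*(t|x)=t/3$ on $[1,2]$. With probability at least $3/4$, for every regular start and every $k\ge0$,*
$$\mathrm{ISE}(\mu^{(k)})+\mathrm{ISE}(\mu^{(k+1)})\ge c/m,$$
*and every self-consistent estimate has ISE at least $c/m$.*

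**Corollary 1 (The best attainable exponent).** *Suppose Assumptions 1 and 3 hold.*

*(a) Let $h\asymp n^{-1/(p+1)}$ and $K\ge1/h$. Under Assumption 2, with probability at least $1-1/n$, the first $K$ iterates from a regular start have average ISE at most $Cn^{-1/(p+1)}\log^6n$.*

*(b) For every $h$ there is an $F_*$ satisfying Assumption 2 for which the following holds with probability at least $3/4$. Every self-consistent estimate, and at least a third of the first $K$ iterates from a marginal start for every $K\ge2$, have*
$$\mathrm{ISE}\ge c\,n^{-1/(p+1)}/\log^7n .$$

For $p=2$ the exploitative and quasi-honest exponents are $1/3$ and $2/5$. Their ratio tends to $1/2$ as $p$ grows.

## 5 Discussion

In this model, the choice between the two prediction rules changes the exponent of the convergence rate. A better initial estimate can delay the dilution, but Theorem 2(a) shows that it cannot prevent it in a long run.

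The loss comes from the overlap between trees. If a single partition is used in every tree and every iteration, then (1) is Turnbull's algorithm run separately in each node, and it computes the quasi-honest estimate from a fully supported start. Overlap lets information pass from node to node at every iteration. The diversity of the trees therefore has a cost when their averaged predictions are fed back.

The results have several limits. The upper bound concerns the average over iterations, and hence the best iterate, but not necessarily the last. The lower bounds do not exclude occasional accurate iterates. They cover an arbitrary selection rule, including out-of-bag selection, only in the range $K\le c/\epsilon^2$ of Theorem 2(b). We have not treated $p=1$, repeated inspections, strongly elongated nodes, cut-offs outside the lattice, subsampling, or the final kernel smoothing. The logarithmic factors in Corollary 1 have not been optimized.

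## Supplementary Materials

### A. Preliminaries

Put $L=\log n$ and $\sigma=(L/m)^{1/2}$. In Supplements A–D, $\epsilon=1/J$ for an integer $J\ge2$, and $\epsilon\ge\max(h,L^3/\sqrt m)$. Then $\epsilon^4\ge\epsilon^{p+2}\ge L^6/n$, so
$$\epsilon\ge n^{-1/4},\qquad (L/n)^{1/2}\le\epsilon^2,\qquad \sigma L^{5/2}\le\epsilon.\tag{5}$$
Let $t_j=1+j\epsilon$. Define the *blocks* $B_0=(0,1]$, $B_j=(t_{j-1},t_j]$ for $1\le j\le J$, and $B_{J+1}=(2,\infty)$.

Cubes are denoted by $Q$ and $R$, and $x_Q$ is the center of $Q$. We write $Q\sim R$ if they share a face, and sums over $Q\sim R$ run over ordered pairs. Let $\mathbb P_Q$ be the average over the subjects in $Q$. Put $\pi_Q=N(Q)/n$ and $\langle a_Q\rangle=\sum_Q\pi_Qa_Q$.

Let $P_i\in[1/4,3/4]$ be the mass of $I_i$ under $F_*(\cdot|X_i)$, and put $\xi_i=(2\Delta_i-1)/P_i$. Given $(X_i,U_i)$, the variable $\xi_i$ has mean zero, and $1(t\in I_i)/P_i$ has mean one for every $t$. For a set $S$ of covariate values, define
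$$Z_S(t)=\frac1n\sum_{X_i\in S}\xi_i1(t\le U_i).$$

Divide $(1,2)$ into equal bins whose length $w$ is a large constant multiple of $\sigma^2$, up to rounding. With probability at least $1-1/n$, the following hold.

**(E1)** In every cube, the number of subjects with $U_i$ in any given bin is within a factor of two of its mean. So is the number with any given value of $(U_i,\Delta_i)$ in $\{1,2\}\times\{0,1\}$.

**(E2)** For every cube, $\sup_t|\mathbb P_Q\{1(t\in I_i)/P_i\}-1|\le C\sigma$.

**(E3)** For every dyadic cube $S$ of side $s\in[h,1]$,
$$\sup_t|Z_S(t)|\le C(s^pL/n)^{1/2},\qquad \max_{1\le j\le J}\sup_{t\in B_j}|Z_S(t)-Z_S(t_j)|\le C(\epsilon s^pL/n)^{1/2}.$$

Statement (E1) follows from Chernoff's bound. For the others, condition on all $(X_i,U_i)$ and apply Hoeffding's inequality to the polynomially many distinct sums. The last sum involves only $U_i\in[t,t_j)$, so it has at most $C\epsilon ns^p$ terms. We work on this event, on which $h^p/2\le\pi_Q\le2h^p$.

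**Comparison of norms.** For a distribution $\rho$, put
$$D_i(\rho)=F_\rho(U_i)-F_*(U_i|X_i),\qquad d_Q(\rho)^2=\int\{F_\rho(u)-F_*(u|x_Q)\}^2dG(u).$$
For $a=1,2$, the function $|F_\rho-F_*(\cdot|x_Q)|^a$ has total variation at most $4$ on $[1,2]$. By (E1), its averages under $\mathbb P_Q$ and $G$ agree up to a constant factor and an additive $Cw$. Since $w+h^2\le C\epsilon^2$,
$$c\,d_Q(\rho)^2-C\epsilon^2\le\mathbb P_QD_i(\rho)^2\le C\{d_Q(\rho)^2+\epsilon^2\}.\tag{6}$$
For an estimate with value $\mu_Q$ on $Q$, write $d_Q=d_Q(\mu_Q)$ and $d^2=\langle d_Q^2\rangle$. Then $d^2\le C(\mathrm{ISE}+h^2)$ and $\mathrm{ISE}\le C(d^2+h^2)$.

**The update.** Call $\rho$ *anchored* if it gives mass at least $1/48$ to each of $(0,1]$ and $(2,\infty)$. By (E1), each value of $(U_i,\Delta_i)$ in $\{1,2\}\times\{0,1\}$ accounts for at least $1/48$ of each cube. Hence every output of (1) is anchored, as is every regular start. For anchored $\rho$, the multiplier
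$$\Lambda_Q^\rho(t)=\mathbb P_Q\{1(t\in I_i)/\rho(I_i)\}$$
lies in $[1/48,48]$. By (E2) and (6),
$$\|\Lambda^\rho_Q-1\|_\infty+\|\log\Lambda^\rho_Q\|_\infty\le C\{d_Q(\rho)+\epsilon\}.\tag{7}$$

Write $\Lambda_Q=\Lambda_Q^{\mu_Q}$. The update $\mu\mapsto\mu^+$ in (1) is
$$d\nu_Q=\Lambda_Q\,d\mu_Q,\qquad \mu_Q^+=\sum_RW_{QR}\nu_R,\tag{8}$$
where $W$ is the average over trees of the orthogonal projections in $L^2(\pi)$ that take node means. Thus $W$ is stochastic and $\pi_QW_{QR}=\pi_RW_{RQ}$. By Assumption 3, $W_{QR}=0$ unless $\|x_Q-x_R\|_1\le Ch$, and $W_{QR}\ge c$ if $R=Q$ or $R\sim Q$.

**Block masses.** Let $\mu_{Qj}=\mu_Q(B_j)$, and let $q^*_{Qj}$ be the mass of $B_j$ under $F_*(\cdot|x_Q)$. For $0<\delta\le1$,
$$\epsilon^{-1}\sum_j(\mu_{Qj}-q^*_{Qj})^2\le C\{\delta^2+d_Q^2/(\delta\epsilon^2)\}.\tag{9}$$
To see this, put $D=F_{\mu_Q}-F_*(\cdot|x_Q)$. Since $F_{\mu_Q}$ is monotone and $F_*$ is Lipschitz,
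$$|D(t_j)|\le\delta\epsilon+\frac1{\delta\epsilon}\int_{t_j-\delta\epsilon}^{t_j+\delta\epsilon}|D(u)|\,du\qquad(0<j<J).$$
Square, apply Cauchy–Schwarz, and sum over $j$. The endpoints satisfy $D(t_0)^2+D(t_J)^2\le3d_Q^2$, and (9) follows.

The next lemma bounds the correlation of a slowly varying estimate with noise.

**Lemma 1.** *Let $z_Q$ and $v_Q$ be vectors of a common dimension. Suppose $\|\sum_{Q\subset S}z_Q\|_\infty\le\alpha s^{p/2}$ for every dyadic cube $S$ of side $s\in[h,1]$. Then*
$$\Big|\sum_Qz_Q\cdot v_Q\Big|\le\alpha\max_Q\|v_Q\|_1+C\alpha h^{-p/2}L\cdot h^p\sum_{Q\sim R}\|v_Q-v_R\|_1 .$$

*Proof.* Let $z_S$ be the sum of the $z_Q$ in $S$, and let $v_S$ be the mean of the $v_Q$ in $S$. Write $S_0=[0,1]^p$, and let $\hat S$ be the parent of $S$. Then
$$\sum_Qz_Q\cdot v_Q=z_{S_0}\cdot v_{S_0}+\sum_{S\ne S_0}z_S\cdot(v_S-v_{\hat S}).$$
Adjacent children of $\hat S$ are translates of each other by $s/h$ lattice steps. Summing along these steps gives
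$$\|v_S-v_{\hat S}\|_1\le C(h/s)^{p-1}\sum_{Q\sim R\text{ in }\hat S}\|v_Q-v_R\|_1 .$$
The cubes of side $s$ therefore contribute at most $C\alpha h^{p/2}(h/s)^{p/2-1}\sum_{Q\sim R}\|v_Q-v_R\|_1$. Now use $p\ge2$ and sum over the at most $L$ values of $s$. ∎

### B. A one-step inequality

Let $\mu=(\mu_Q)$ be anchored. Suppose that the set $\mathcal J=\{j:\mu_{Qj}>0\}$ is the same for all $Q$. The update (8) preserves this set, and sums over $j$ in this supplement run over $\mathcal J$.

Let $q_Q$ be probability vectors on $\mathcal J$ such that
$$q_{Q0},\,q_{Q,J+1}\ge\tfrac14,\qquad q_{Qj}\ge\tfrac\epsilon6,\qquad |q_{Qj}-q_{Rj}|\le\theta q_{Qj}\ \text{ whenever }W_{QR}>0.$$
Define
$$r_{Qj}=\mu_Q(\cdot|B_j),\qquad \tilde\mu_Q=\sum_jq_{Qj}r_{Qj},\qquad \tilde d_Q=d_Q(\tilde\mu_Q),\qquad \tilde d^{\,2}=\langle\tilde d_Q^{\,2}\rangle .$$
Thus $\tilde\mu$ has the block masses $q$ and the within-block shapes of $\mu$.

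The points $U_i$ and $t_j$ cut $(0,\infty)$ into at most $n^2$ left-open intervals, which we call *cells*. Let $H(r)\in[0,2L]$ be the Shannon entropy of the cell masses of $r$, and let $\|\cdot\|$ be the $\ell^1$ norm of cell masses. Define the potentials
$$\Psi(\mu)=\Big\langle\sum_jq_{Qj}\log\frac{q_{Qj}}{\mu_{Qj}}\Big\rangle,\qquad \Theta(\mu)=\Big\langle\sum_jq_{Qj}\Big\{1-\frac{H(r_{Qj})}{2L}\Big\}\Big\rangle,\qquad \Phi=\Psi+\epsilon\Theta .$$
Then $0\le\Psi\le\Phi\le\Psi+\epsilon$. Finally, measure the variation of $\mu$ across covariates by
$$V=h^p\sum_{Q\sim R}\sum_j|\mu_{Qj}-\mu_{Rj}|,\qquad \gamma=1+d/\epsilon,\qquad \mathcal R=V/\gamma .$$

**Lemma 2.** *If $\theta$ is at most a sufficiently small constant, then*
$$\Phi(\mu^+)-\Phi(\mu)\le-c(d^2+\mathcal R^2)+C(\epsilon^2+\tilde d^{\,2}+\theta^2).\tag{10}$$

*Proof.* Put $a_Q=d_Q+\epsilon$. Since $q^*_{Qj}\le\epsilon/2$ for $1\le j\le J$, inequality (9) with $\delta=1$ gives
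$$\Big\langle\sum_j\mu_{Qj}^2/q_{Qj}\Big\rangle\le C\gamma^2.\tag{11}$$

*Step 1: conditioning on the intervals.* We have $\nu_{Qj}/\mu_{Qj}=\int\Lambda_Q\,dr_{Qj}$. By Jensen's inequality,
$$\Psi(\nu)-\Psi(\mu)\le-\Big\langle\int\log\Lambda_Q\,d\tilde\mu_Q\Big\rangle .$$
Let $\tilde\Lambda_Q$ be the multiplier of $\tilde\mu_Q$. The ratio $\Lambda_Q(t)/\tilde\Lambda_Q(t)$ is an average of the numbers $\tilde\mu_Q(I_i)/\mu_Q(I_i)$, with weights proportional to $1(t\in I_i)/\tilde\mu_Q(I_i)$. Apply Jensen's inequality to its logarithm and integrate against the probability measure $\tilde\Lambda_Q\,d\tilde\mu_Q$. Since $\int\tilde\Lambda_Q\log\tilde\Lambda_Q\,d\tilde\mu_Q\ge0$, we obtain
$$\int\tilde\Lambda_Q\log\Lambda_Q\,d\tilde\mu_Q\ge\mathbb P_Q\log\frac{\tilde\mu_Q(I_i)}{\mu_Q(I_i)} .$$
By (7), replacing the factor $\tilde\Lambda_Q$ on the left by one changes the integral by at most $C(d_Q+\epsilon)(\tilde d_Q+\epsilon)$.

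For anchored $\rho$ we have $\rho(I_i)/P_i=1+\xi_iD_i(\rho)\in[1/48,4]$. On this range, $z-Cz^2\le\log(1+z)\le z-z^2/8$. Use the upper bound for $\mu_Q$ and the lower bound for $\tilde\mu_Q$. With $1\le|\xi_i|\le4$, (6), and Young's inequality, this gives
$$\Psi(\nu)-\Psi(\mu)\le\mathcal N-cd^2+C(\tilde d^{\,2}+\epsilon^2),\qquad \mathcal N=\sum_Q\int Z_Q\,d(\mu_Q-\tilde\mu_Q).\tag{12}$$

*Step 2: averaging over the forest.* Let $\mathbb E$ denote the average over $(Q,R,j)$ with weights $\pi_QW_{QR}q_{Qj}$. Put $y=y_{QRj}=\nu_{Rj}/\mu^+_{Qj}$ and $\psi(y)=y-1-\log y$. By (8), $\mathbb Ey=1$, so $\mathcal A:=\mathbb E\psi(y)=-\mathbb E\log y$. By the symmetry of $\pi_QW_{QR}$,
$$\Psi(\mu^+)-\Psi(\nu)=-\mathcal A+\frac12\sum_{Q,R,j}\pi_QW_{QR}(q_{Qj}-q_{Rj})\log\frac{\nu_{Qj}}{\nu_{Rj}} .$$
Now $\nu_{Qj}/\nu_{Rj}=y_{QQj}/y_{QRj}$ and $W_{QQ}\ge c$. The last term is thus at most $C\theta\,\mathbb E|\log y|$. Since $|\log y|\le C\{\psi(y)^{1/2}+\psi(y)\}$, for small $\theta$ we get
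$$\Psi(\mu^+)-\Psi(\nu)\le-\mathcal A/2+C\theta^2.\tag{13}$$

For $Q\sim R$, inequality (7) and the bound $\min(1,|\log y|)\le C\psi(y)^{1/2}$ give
$$\frac{|\mu_{Qj}-\mu_{Rj}|}{\mu_{Qj}+\mu_{Rj}}\le\min\Big(1,\Big|\log\frac{\mu_{Qj}}{\mu_{Rj}}\Big|\Big)\le C\{\psi(y_{QQj})^{1/2}+\psi(y_{QRj})^{1/2}+a_Q+a_R\}.$$
By Cauchy–Schwarz, (11), and $W_{QR}\ge c$,
$$\mathcal R^2\le C(\mathcal A+d^2+\epsilon^2).\tag{14}$$

*Step 3: shapes within blocks.* Let $r'_{Qj}=\nu_Q(\cdot|B_j)$ and $r^+_{Qj}=\mu_Q^+(\cdot|B_j)$. The density $dr'_{Qj}/dr_{Qj}$ is constant on cells and bounded away from zero and infinity. By (7), it is within $Ca_Q$ of one. Hence
$$\|r'_{Qj}-r_{Qj}\|\le Ca_Q,\qquad |H(r'_{Qj})-H(r_{Qj})|\le CLa_Q .$$
Also $r^+_{Qj}=\sum_RW_{QR}\,y_{QRj}\,r'_{Rj}$. The entropy of a mixture is the mean entropy of its components plus their mean relative entropy from the mixture. Pinsker's inequality therefore gives
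$$\mathbb EH(r^+_{Qj})\ge\mathbb E\big[y\{H(r'_{Rj})+\tfrac12\|r'_{Rj}-r^+_{Qj}\|^2\}\big].$$
Since $\mathbb E|y-1|=2\mathbb E(1-y)_+\le C\mathcal A^{1/2}$, replacing $y$ by one costs at most $CL\mathcal A^{1/2}$. In the entropy term, replacing the weight $q_{Qj}$ by $q_{Rj}$ costs at most $2L\theta$, after which we use $\sum_Q\pi_QW_{QR}=\pi_R$.

Define
$$\mathcal T^2=h^p\sum_{Q\sim R}\sum_jq_{Qj}\|r_{Qj}-r_{Rj}\|^2 .$$
The triangle inequality through $r^+_{Qj}$ gives $\mathcal T^2\le C\,\mathbb E\|r'_{Rj}-r^+_{Qj}\|^2+C\langle a_Q^2\rangle$. Combining these bounds, and using $a_Q\le2$, we find
$$\Theta(\mu^+)-\Theta(\mu)\le-c\mathcal T^2/L+C(d+\epsilon+\theta+\mathcal A^{1/2}).\tag{15}$$

*Step 4: the noise.* Let $\bar Z_Q$ equal $Z_Q(t_j)$ on $B_j$ for $0\le j\le J$, and zero on $B_{J+1}$. The remainder $Z_Q-\bar Z_Q$ is constant on cells and vanishes on $B_0$ and $B_{J+1}$.

Apply Lemma 1 to $\bar Z_Q$ and the block masses of $\mu_Q-\tilde\mu_Q$, with $\alpha=C(L/n)^{1/2}$ from (E3). This part of $\mathcal N$ is at most $C(L/n)^{1/2}+C\sigma L(V+\theta)$.

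For the remainder, take $\alpha=C(\epsilon L/n)^{1/2}$, and let $v_Q$ be the cell masses of $\mu_Q-\tilde\mu_Q=\sum_j(\mu_{Qj}-q_{Qj})r_{Qj}$. Then
$$\|v_Q-v_R\|\le\sum_j\big\{|\mu_{Qj}-\mu_{Rj}|+|q_{Qj}-q_{Rj}|+(\mu_{Qj}+q_{Qj})\|r_{Qj}-r_{Rj}\|\big\}.$$
By Cauchy–Schwarz and (11), $h^p\sum_{Q\sim R}\|v_Q-v_R\|\le C(V+\theta+\gamma\mathcal T)$. Adding the two parts and using (5),
$$\begin{aligned}\mathcal N&\le C(L/n)^{1/2}+C\sigma L\gamma(\mathcal R+\theta+\epsilon^{1/2}\mathcal T)\\&\le C\epsilon^2+\frac CL(\epsilon+d)\{\mathcal R+\theta+(\epsilon/L)^{1/2}\mathcal T\}.\end{aligned}\tag{16}$$

*Step 5: conclusion.* Add (12), (13), and $\epsilon$ times (15). Young's inequality absorbs $C\epsilon(d+\mathcal A^{1/2})$ into the negative terms at a cost of $C\epsilon^2$. With (14), this leaves
$$\Phi(\mu^+)-\Phi(\mu)\le\mathcal N-c(d^2+\mathcal R^2+\epsilon\mathcal T^2/L)+C(\epsilon^2+\tilde d^{\,2}+\theta^2).$$
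For large $n$, the factor $1/L$ in (16) lets us absorb $\mathcal N$ in the same way. ∎

### C. Proof of Theorem 1

Since $\mathrm{ISE}\le1$, we may assume that $\sqrt h+L^3/\sqrt m$ is below a small constant. Choose $\epsilon=1/J$ between this quantity and twice it, and take $q=q^*$.

Assumption 2 gives the conditions of Lemma 2 with $\theta=Ch/\epsilon\le C\epsilon$. The functions $F_{\tilde\mu_Q}$ and $F_*(\cdot|x_Q)$ are monotone and agree at every $t_j$, so $\tilde d\le\epsilon/2$. By (5), a regular start has $q_{Qj}/\mu^{(0)}_{Qj}\le8$ for all $Q$ and $j$. Hence $\Phi(\mu^{(0)})\le C$.

Sum (10) over $k=0,\dots,K$, repeating the last forest for the extra step, and use $\Phi\ge0$. The values of $d^2$ then sum to at most $C(1+K\epsilon^2)$. Since $\mathrm{ISE}\le C(d^2+h^2)$, the theorem follows. ∎

### D. Proof of Theorem 2

Take $q=(1/3,\epsilon/3,\dots,\epsilon/3,1/3)$ in every cube. Then $\theta=0$, and $\tilde d\le\epsilon$ whenever all blocks have positive mass. In this supplement, $\|\cdot\|_1$ is the $\ell^1$ norm of block masses.

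**Consequences of accuracy.** Fix a small constant $\delta$. Choose the constants in the theorem so that an accurate estimate has $d^2\le C(\mathrm{ISE}+h^2)\le\delta^3\epsilon^2$. By (9) and Cauchy–Schwarz, such an estimate satisfies
$$h^p\sum_Q\|\mu_Q-q^*_Q\|_1\le C\delta\le1/48 .$$

Let $\chi_Q$ be the cosine in (4) evaluated at $x_Q$. For $1\le j\le J$,
$$q^*_{Qj}=\epsilon/3+(-1)^{j-1}\epsilon\chi_Q/6 .$$
The mean of $\chi_Q^2$ over any $\epsilon/h$ consecutive cubes in the first coordinate is $1/2$. The mean of $|\chi_Q|$ is therefore at least $1/2$.

Let $Q'$ be the translate of $Q$ by $\epsilon$ in that coordinate, when it lies in $[0,1]^p$. Then $\chi_{Q'}=-\chi_Q$, and
$$h^p\sum_Q\|q_Q^*-q\|_1\ge\frac1{12},\qquad h^p\sum_Q\|q_Q^*-q^*_{Q'}\|_1\ge\frac{1-\epsilon}6\ge\frac1{12}.$$
For an accurate estimate, the second bound gives
$$\frac1{24}\le h^p\sum_Q\|\mu_Q-\mu_{Q'}\|_1\le\frac\epsilon hV,$$
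and the first gives $h^p\sum_Q\|\mu_Q-q\|_1\ge1/16$. Using $\gamma\le2$ and Pinsker's inequality, we conclude that every accurate estimate satisfies
$$\mathcal R\ge\frac h{48\epsilon}\qquad\text{and}\qquad\Psi\ge c_1,\tag{17}$$
where $c_1>0$ is an absolute constant.

**Part (a).** By Lemma 2 and (17),
$$\Phi(\mu^{(k+1)})-\Phi(\mu^{(k)})\le C\epsilon^2-c\frac{h^2}{\epsilon^2}\,1(\mu^{(k)}\text{ is accurate}).\tag{18}$$
Sum over $k=0,\dots,K$, and use $\Phi\ge0$ and $\Phi(\mu^{(0)})\le C$.

**Part (b).** Under (4), the marginal distribution function is $t/3$ on $[1,2]$. By (5), a marginal start has $|\mu^{(0)}_{Qj}/q_j-1|\le6n^{-1/20}$. Hence $\Phi(\mu^{(0)})\le Cn^{-1/20}+\epsilon\le c_1/2$.

By (18), $\Psi(\mu^{(k)})\le c_1/2+Ck\epsilon^2$. So (17) excludes accuracy for $k\le c/\epsilon^2$. For $K>c/\epsilon^2$, the bound in part (a) is at most $CK\epsilon^4/h^2$.

**Part (c).** Suppose that $\mu$ is self-consistent and accurate. As an output of (1), it is constant on cubes and anchored. By (8), $\mu_{Qj}\ge c\mu_{Rj}$ whenever $Q\sim R$. Each block is therefore empty in all cubes or in none.

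Let $g_1,g_2,\dots$ be the lengths of the maximal runs of empty blocks. Each is at least $\epsilon$. On such a run $F_\mu$ is constant, while $F_*$ has slope at least $1/6$. Hence
$$\sum_lg_l^3\le Cd^2\le C\epsilon^2 .$$
In particular, some block inside $(1,2]$ is nonempty.

Modify $q$ by moving the mass of each run to an adjacent nonempty block inside $(1,2]$. The new $q$ meets the conditions of Lemma 2 with $\theta=0$. The function $F_{\tilde\mu_Q}(u)$ equals $u/3$ at $u=1,2$. Elsewhere it differs from $u/3$ by at most
$$\epsilon+\sum_lg_l\,1(u\text{ is within }\epsilon\text{ of run }l),$$
and for almost every $u$ at most two terms of the sum are nonzero. Thus $\tilde d^{\,2}\le C(\epsilon^2+\sum_lg_l^3)\le C\epsilon^2$.

Since $\mu^+=\mu$, Lemma 2 gives $\mathcal R^2\le C\epsilon^2$. The quantity $\mathcal R$ does not depend on $q$, so (17) gives $h^2\le C\epsilon^4$. This is impossible when $\epsilon^2\le ch$ with $c$ small. ∎

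### E. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Of the events in Supplement A, only (E1) is needed. Let $\zeta_A$ be the mean of $\Delta_i/U_i-1/3$ over the subjects in $A$, and write $\zeta=(\zeta_Q)$. These summands are i.i.d., bounded, centered, nondegenerate, and independent of the covariates.

For anchored $\mu$,
$$\nu_Q((0,1])=\mathbb P_Q\{\Delta_iF_{\mu_Q}(1)/F_{\mu_Q}(U_i)\}.$$
The true value of the ratio is $1/U_i$. The comparison of norms with $a=1$ therefore gives
$$|\nu_Q((0,1])-1/3-\zeta_Q|\le C(d_Q+w).$$
The matrix $W$ is a contraction in $L^2(\pi)$, and $G$ has an atom at $1$. Since $F_*$ does not depend on $x$, it follows that
$$\|W\zeta\|_\pi\le C\{\mathrm{ISE}(\mu)^{1/2}+\mathrm{ISE}(\mu^+)^{1/2}+w\}.\tag{19}$$

Because $W$ is an average of projections onto node means,
$$\|\zeta\|_\pi\|W\zeta\|_\pi\ge\langle\zeta_Q(W\zeta)_Q\rangle\ge\Big\langle\min_{A\supset Q}\zeta_A^2\Big\rangle .$$
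The minimum is over the at most $C$ nodes containing $Q$ that Assumption 3 allows.

Condition on covariates for which all $N(Q)\in[m/2,2m]$. By the Berry–Esseen theorem, for small $c$ each minimum is below $c/m$ with probability at most $1/20$. By Markov's inequality, the right side is at least $c/(2m)$ with probability at least $9/10$. Likewise $\|\zeta\|_\pi^2\le C/m$ with probability at least $9/10$.

With probability at least $3/4$, both bounds and (E1) hold, so $\|W\zeta\|_\pi\ge c/\sqrt m$ for every forest. Finally $w\le CL/m=o(m^{-1/2})$, and (19) proves both assertions. ∎

**Corollary 1.** Part (a) follows from Theorem 1. For part (b), there are three cases.

If $mh<L^7$, then $m^{p+1}=n(mh)^p$ gives $m\le n^{1/(p+1)}L^7$. Apply Theorem 3 to the fixed points and to $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of consecutive iterates.

If $mh\ge L^7$, then $h\ge n^{-1/(p+1)}$. Choose a dyadic $\epsilon$ with $\eta h/4\le\epsilon^2\le\eta h$, where $\eta$ is a small constant. Provided $h$ is below a constant $h_0$, Theorem 2(b) and (c) apply. Every fixed point and at least half of the iterates then have ISE at least $ch$.

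If $h>h_0$, take $F_*(t|x)=t/3+x_1/12$. Every estimate that is constant on cubes has ISE at least $ch_0^2$. ∎

### F. Proof of (2)

Put $F_A(t)=\Pr(T\le t\mid X\in A)$ and $v=\{L/(n|A|)\}^{1/3}$. At an inspection time $u$, the NPMLE is $\max_{a\le u}\min_{b\ge u}\mathrm{Av}[a,b]$, where $\mathrm{Av}[a,b]$ is the mean of the $\Delta_i$ with $X_i\in A$ and $U_i\in[a,b]$ (Groeneboom and Wellner, 1992).

With the required probability, every window in $[1,2]$ that has length at least $v$ or contains an endpoint holds at least $cn|A|v$ subjects. By Hoeffding's inequality, each such average is also within $Cv$ of its conditional mean.

Given $t$, let $u$ be the first inspection time at or after $t$, so that $u\le t+v$. Taking $b=\min(u+v,2)$ gives $\hat F_A(t)\le\hat F_A(u)\le F_A(t)+Cv$. The lower bound is symmetric. ∎
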